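\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Disturbance rejection for two classes of nonlinear systems:\\
a short proof with explicit gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Messineo's theorems on global robust
disturbance rejection. The class $\mathcal C_1$ consists of strict-feedback
systems with unmeasured, linear, Hurwitz zero dynamics, control coefficients
bounded away from zero, parameters in compact sets, and bounded unmatched
disturbances. All the feedback gains are given by one formula. The chain rule
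and the completion of a square then yield input-to-state stability, with no
inductive Lyapunov argument and no small-gain theorem. They also yield an
arbitrarily small ultimate bound on the zero dynamics and on the backstepping
errors, the first of which is the output. An example shows that such a bound
cannot, in general, hold for all the original states. The class $\mathcal C_2$
consists of minimum-phase systems with output-dependent nonlinearities, known
relative degree greater than one, positive high-frequency gain, constant
parameters in a compact set, and a matched disturbance with a known bound. For
this class the same estimate gives an output-feedback controller under which
the entire closed-loop state, in the original coordinates, has an arbitrarily
small ultimate bound.
\end{abstract}

\noindent\emph{Key words:} Disturbance rejection, strict-feedback systems,
input-to-state stability, output feedback.

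\section{Introduction}

The subject of this work is non-adaptive global disturbance rejection for the
two classes of uncertain nonlinear systems studied by Messineo \cite{M}.

The first class, $\mathcal C_1$, is made of strict-feedback systems with
unmeasured linear Hurwitz zero dynamics and with a bounded disturbance in each
measured equation. The main result of \cite{M}, its Theorem~3, provides a
partial-state feedback that achieves input-to-state stability (ISS) and an
arbitrarily small ultimate bound. The proof extends \cite[ch.~11]{Isidori}. One
lemma treats relative degree one. A second lemma carries a Lyapunov inequality
across an added integrator, by making a block matrix positive definite. An
induction then joins the two, and the sliding-mode term of the controller is
analysed by a second pass through both lemmas.

Other routes to results of this kind are well established. Backstepping with
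nonlinear damping \cite{KKM,KKK} cancels the known terms of each error equation
and damps the uncertain ones. Small-gain designs \cite{JTP,JM,LJH}, surveyed in
\cite{JL}, assign an ISS gain to each subsystem and appeal to a nonlinear
small-gain theorem. The adaptive design of \cite{KAK} allows uncertainties of
unknown size and rests on a backstepping lemma. Closest to the formula used here
is the work of Karafyllis and Jiang \cite[Sec.~5]{KJ} on triangular delay
systems. There the gains are written explicitly in terms of the preceding gains
and of the gradients of the virtual controls.

The proof below combines nonlinear damping with the small-gain habit of viewing
the other error variables as inputs. Neither idea is new. The simplification
comes from damping \emph{everything} in the $i$-th error equation as a single
disturbance: the unmeasured state, the external signals, and all the errors,
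including the $i$-th and the next. If $\rho_i$ bounds the coefficients of the
first $i$ plant equations, this leads to
\[
 e_1=\xi_1,\qquad k_0=1,\qquad
 k_i=L\rho_i^2k_{i-1}^2|\nabla e_i|^2,\qquad e_{i+1}=\xi_{i+1}+k_ie_i ,
\]
with one tuning constant $L$. The gains are defined recursively, but each error
equation is estimated on its own, by the same computation. No term is cancelled,
no intermediate system is stabilized, and no hypothesis is passed from one step
to the next. The sliding-mode term enters only through its sign. The whole
argument consists of Lemma~\ref{lem:key} and the few lines that prove
Theorem~\ref{thm:C1}.

As in the proof in \cite{M}, the quantity made small is a Lyapunov function of
the zero dynamics and of the errors $e_i$. The theorem has to be read in this
way: Section~\ref{sec:ex} shows that no controller can make all the original
states small under unmatched disturbances. When the disturbances act only on the
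last equation, all the states can be made small (Remark~\ref{rem:small}).

The second class, $\mathcal C_2$, is made of the minimum-phase systems of Marino
and Tomei \cite{MT}, with a bounded matched disturbance added. Theorem~5 of
\cite{M} treats it by a filtered transformation and an open-loop observer, and
again bounds transformed variables. Theorem~\ref{thm:C2} below derives that
result from Lemma~\ref{lem:key}, with the small bound holding for the original
plant state and for the controller state. It uses an input filter of
Kreisselmeier type \cite{Kr,KKK} and the time scaling familiar from high-gain
observers \cite{Khalil}. No result of \cite{M} is used in either proof.

\paragraph{Notation.}
The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm.
Lists of vectors in parentheses are stacked into columns, and
$\xi_{[i]}=(\xi_1,\dots,\xi_i)$. Gradients are rows, taken with respect to
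$\xi_{[i]}$. Solutions are absolutely continuous, uncertain signals are
evaluated along the solution at hand, and differential relations hold almost
everywhere. The bounds obtained below exclude finite escape times.

\section{Class $\mathcal C_1$ systems}

A system belongs to $\mathcal C_1$ if it has the following four properties.

\begin{property}\label{p:1}
Its equations are
\begin{equation}\label{eq:C1}
\begin{aligned}
 \dot z&=F(\bar\mu)z+G(\xi_1,\mu)\xi_1,\\
 \dot\xi_i&=H_iz+\textstyle\sum_{j\le i}K_{ij}\xi_j+b_i\xi_{i+1}+\bar d_i,
   \qquad 1\le i<r,\\
 \dot\xi_r&=H_rz+\textstyle\sum_{j\le r}K_{rj}\xi_j+b_r(u+\Delta_m)+\bar d_r ,
\end{aligned}
\end{equation}
with $z\in\R^n$ and $\xi_i,u\in\R$. All the coefficients are smooth, and
$H_i,K_{ij},b_i$ are functions of $(\xi_{[i]},\mu)$. The unknown vectors
$\bar\mu$ and $\mu$ lie in given compact sets, and $\bar\mu$ is constant. The
disturbances $\bar d=(\bar d_1,\dots,\bar d_r)$ and $\Delta_m$ are bounded.
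They, and $\mu$, may depend on time and on the whole state. The control is split
as $u=u_1+u_d$ with $u_d$ bounded, and $\Delta_d=u_d+\Delta_m$.
\end{property}

\begin{property}\label{p:2}
The matrix $F(\bar\mu)$ is Hurwitz for every $\bar\mu$.
\end{property}

\begin{property}\label{p:3}
There is $b_0\in(0,1]$ such that $b_i\ge b_0$ everywhere, for all $i$.
\end{property}

\begin{property}\label{p:4}
Only $\xi=(\xi_1,\dots,\xi_r)$ is measured.
\end{property}

\subsection{Preliminary results}

\begin{lemma}\label{lem:key}
Consider a system with state $\xi\in\R^r$, control $\xi_{r+1}$ and an arbitrary
vector input $w$. Suppose that, for each $i\le r$, its first $i$ equations read
\begin{equation}\label{eq:A}
 \dot\xi_{[i]}=A_i\,(w,\xi_{[i]},\xi_{i+1}),\qquad |A_i|\le\rho_i(\xi_{[i]}),
\end{equation}
where $\rho_i\ge1$ is smooth. The matrix $A_i$ may vary with time and state, and
its last column is $(0,\dots,0,b_i)$ with $b_i\ge b_0$, where $b_0\in(0,1]$. For
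$\delta\in(0,\frac14]$ put $L=4r/(b_0\delta)$, $k_0=1$, $e_1=\xi_1$ and
\begin{equation}\label{eq:gains}
 k_i=L\rho_i^2k_{i-1}^2|\nabla e_i|^2,\qquad e_{i+1}=\xi_{i+1}+k_ie_i,
 \qquad 1\le i\le r .
\end{equation}
Then $\xi\mapsto e=(e_1,\dots,e_r)$ is a diffeomorphism of $\R^r$ that fixes the
origin. Moreover, any control $\xi_{r+1}=-k_re_r+v$ with $e_rv\le0$ gives
\begin{equation}\label{eq:key}
 \tfrac{d}{dt}|e|^2\le-3\rho_1^2|e|^2+\delta|w|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By construction $k_i$ is a smooth function of $\xi_{[i]}$, and $e_i-\xi_i$ is a
smooth function of $\xi_{[i-1]}$ that vanishes at the origin. This gives the
diffeomorphism. It also gives $\partial e_i/\partial\xi_i=1$, and hence
$1=k_0\le k_1\le\dots\le k_r$.

The term $v$ only adds $2b_re_rv\le0$ to the left side of \eqref{eq:key}, so we
may take $v=0$, that is, $e_{r+1}=0$. Substituting $\xi_{i+1}=e_{i+1}-k_ie_i$ in
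\eqref{eq:A}, the chain rule yields
\[
 \dot e_i=-b_ik_ie_i+\nabla e_i\,A_i\,(w,\xi_{[i]},e_{i+1}).
\]
Let $N=|(e,w)|$. Since $\xi_1=e_1$ and $\xi_j=e_j-k_{j-1}e_{j-1}$ for $j\ge2$,
we have $|(w,\xi_{[i]},e_{i+1})|\le N+k_{i-1}|e|\le2k_{i-1}N$. The last term
above is therefore at most $2\rho_ik_{i-1}|\nabla e_i|N=2\sqrt{k_i/L}\,N$ in
modulus. Completing the square,
\begin{equation}\label{eq:row}
 2e_i\dot e_i\le-2b_0k_ie_i^2+4\sqrt{k_i/L}\,|e_i|N
 \le-b_0k_ie_i^2+\frac{\delta}{r}\bigl(|e|^2+|w|^2\bigr).
\end{equation}
Sum over $i$, and use $b_0k_i\ge b_0k_1=b_0L\rho_1^2\ge16\rho_1^2$ and
$\delta\le\rho_1^2$.
\end{proof}

\subsection{Closed-loop stability analysis}

Let $P(\bar\mu)>0$ solve $PF+F^TP=-I$. It is continuous in $\bar\mu$, so its
eigenvalues lie in $[1/\beta,\beta]$ for some fixed $\beta\ge1$.

Since $u+\Delta_m=u_1+\Delta_d$, the $\xi$-equations of \eqref{eq:C1} have the
form \eqref{eq:A} with $w=(z,d)$ in two ways, with the same matrices
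$A_i(\xi_{[i]},\mu)$:
\begin{equation}\label{eq:two}
 \xi_{r+1}=u_1,\quad d=(\bar d,\Delta_d),
 \qquad\text{or}\qquad
 \xi_{r+1}=u,\quad d=(\bar d,\Delta_m).
\end{equation}
Fix smooth functions $\rho_i(\xi_{[i]})\ge1$ such that $|A_i|\le\rho_i$ and
$|PG|\le\rho_1$ for all $\mu,\bar\mu$. They exist because the maxima over the
compact parameter sets are continuous, and every continuous function has a
smooth majorant.

\begin{theorem}\label{thm:C1}
Assume Properties~\ref{p:1}--\ref{p:4}. Take any $\delta\in(0,\frac14]$,
$p\ge0$ and $\eta>0$, define $k_i$ and $e_i$ by \eqref{eq:gains}, and apply
\begin{equation}\label{eq:u}
 u=u_1+u_d,\qquad u_1=-k_re_r,\qquad u_d=-\frac{p^2e_r}{p|e_r|+\eta}.
\end{equation}
Then:
\begin{enumerate}
\item[(1)] the closed-loop system, with state $(z,\xi)$, is ISS with respect to
$(\bar d,\Delta_d)$, and also with respect to $(\bar d,\Delta_m)$;
\item[(2)] if $|(\bar d,\Delta_m)|\le D$, the state is uniformly ultimately
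bounded, and
\[
 \limsup_{t\to\infty}|(z,e)|\le2\beta D\sqrt\delta .
\]
As $\beta$ does not depend on $\delta$, this bound can be made arbitrarily
small.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V=z^TPz+|e|^2$. We have
\begin{equation}\label{eq:z}
 \tfrac{d}{dt}z^TPz\le-|z|^2+2\rho_1|z||e_1|\le-\tfrac12|z|^2+2\rho_1^2|e|^2 .
\end{equation}
Lemma~\ref{lem:key} applies to both readings in \eqref{eq:two}, with $v=0$ in
the first and $v=u_d$ in the second. Adding \eqref{eq:key} and \eqref{eq:z}
gives, in both cases,
\begin{equation}\label{eq:V}
 \dot V\le-\tfrac14|z|^2-|e|^2+\delta|d|^2\le-\frac{V}{4\beta}+\delta|d|^2 .
\end{equation}
Hence
$V(t)\le\exp(-t/(4\beta))V(0)+4\beta\delta\sup_{s\le t}|d(s)|^2$. Because
$\xi\mapsto e$ is a diffeomorphism fixing the origin, $V$ lies between two
$\mathcal K_\infty$ functions of $|(z,\xi)|$, uniformly in $\bar\mu$. This
proves (1) and the ultimate boundedness. The bound in (2) follows from
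$|(z,e)|^2\le\beta V$.
\end{proof}

\begin{remark}
Unwinding \eqref{eq:gains} gives
$e_r=\xi_r+\sum_{j<r}k_jk_{j+1}\cdots k_{r-1}\xi_j$. Thus \eqref{eq:u} has
exactly the form required in \cite[Theorem~3]{M}, namely
$e_r=\xi_r-\bar\gamma_1\xi_{[r-1]}$ and $u_1=-\bar\gamma_2e_r$, with the smooth
functions
\[
 \bar\gamma_1=-\bigl[\,k_1\cdots k_{r-1}\quad k_2\cdots k_{r-1}\quad\cdots\quad
 k_{r-1}\,\bigr],\qquad \bar\gamma_2=k_r .
\]
The term $u_d$ is the one of \cite{M}. It is $C^1$ and bounded by $p$. Only
$e_ru_d\le0$ was used, so a $C^\infty$ law is obtained with
$u_d=-p\tanh(pe_r/\eta)$. ISS with respect to $(\bar d,\Delta_d)$ holds for any
bounded $u_d$ whatsoever.
\end{remark}

\begin{remark}
The benefit of $u_d$ shown in \cite{M} can be read off the same estimate. If
$p\ge|\Delta_m|$, then
$e_r\Delta_d\le p|e_r|-p^2e_r^2/(p|e_r|+\eta)\le\eta$. Take $v=\Delta_d$ and
$d=(\bar d,0)$, and keep the term $2b_re_rv$ in the proof of
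Lemma~\ref{lem:key}. This gives
$\dot V\le-V/(4\beta)+\delta|\bar d|^2+2b_r\eta$, in which $\Delta_m$ no longer
appears.
\end{remark}

\begin{remark}\label{rem:small}
Point (2) makes $z$ and $\xi_1=e_1$ small. If
$\bar d_1=\dots=\bar d_{j-1}=0$ for some $j\le r$, then $\xi_1,\dots,\xi_j$ can
all be made small. To see this, build $k_1,\dots,k_{j-1}$ with $\delta=\frac14$
and the remaining gains with a smaller $\delta$. The first $j-1$ equations do
not contain $d$, so for $i<j$ inequality \eqref{eq:row} holds with $\frac14$ and
$z$ in place of $\delta$ and $w$. The sum of the $r$ inequalities is then
\[
 \tfrac{d}{dt}|e|^2\le-3\rho_1^2|e|^2+\tfrac14|z|^2+\delta|d|^2,
\]
and \eqref{eq:V} is unchanged. Now $\xi_{[j]}$ is a continuous function of
$(e_1,\dots,e_j)$ that vanishes at the origin and does not depend on $\delta$.
Its ultimate bound thus tends to zero with $\delta$. For $j=r$ this covers the
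whole state.
\end{remark}

\section{Class $\mathcal C_2$ systems}

A system belongs to $\mathcal C_2$ if it has the following four properties.

\begin{property}\label{q:1}
Its equations are
\begin{equation}\label{eq:C2}
\begin{aligned}
 \dot x&=F(\mu)x+G(y,\mu)y+\bar g(\mu)\Gamma(y)(u+\Delta),\\
 \dot y&=H(\mu)x+K(y,\mu)y,
\end{aligned}
\end{equation}
with $x\in\R^n$, $y,u\in\R$ and smooth coefficients. The unknown constant $\mu$
lies in a given compact set, and $\Gamma\ge\Gamma_0>0$ is known. The disturbance
may depend on time and state, and satisfies $|\Delta|\le D$ for a given $D$.
\end{property}

\begin{property}\label{q:2}
For every $\mu$, the zero dynamics with respect to $y$ are asymptotically
stable.
\end{property}

\begin{property}\label{q:3}
The relative degree is $r\ge2$: for every $\mu$, $HF^j\bar g=0$ for $j<r-2$ and
$b:=HF^{r-2}\bar g\ge b_0$, where $b_0\in(0,1]$.
\end{property}

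\begin{property}\label{q:4}
Only $y$ is measured.
\end{property}

\subsection{Preliminary results}

The next lemma is a version of the classical normal form. A proof is included
because uniformity in $\mu$ is needed.

\begin{lemma}\label{lem:nf}
Under Properties~\ref{q:1}--\ref{q:3}, a linear change of coordinates
$(x,y)=T(\omega,\zeta)$, with $\zeta\in\R^r$ and $\zeta_1=y$, turns
\eqref{eq:C2} into
\begin{equation}\label{eq:nf}
\begin{aligned}
 \dot\omega&=A\omega+\varphi_0y,\\
 \dot\zeta_i&=\zeta_{i+1}+\varphi_iy,\qquad 1\le i<r,\\
 \dot\zeta_r&=h\omega+b\Gamma(y)(u+\Delta)+\varphi_ry,
\end{aligned}
\end{equation}
with $A$ Hurwitz. After enlarging $\mu$ to a parameter that still ranges over a
compact set, $T,A,h$ are continuous in $\mu$, and the $\varphi_i$ are continuous
in $(y,\mu)$.
\end{lemma}

\begin{proof}
Let $M=\left[\begin{smallmatrix}F&0\\H&0\end{smallmatrix}\right]$,
$B=(\bar g,0)$ and $C=[\,0\ \ 1\,]$. Then $CM^jB=0$ for $j<r-1$ and
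$CM^{r-1}B=b$, so the matrix $[CM^{j+k}B]_{0\le j,k<r}$ is nonsingular. Hence
$B,\dots,M^{r-1}B$ form a basis of a complement of
$\mathcal N=\bigcap_{j<r}\ker CM^j$. Let the columns of $U$ be an orthonormal
basis of $\mathcal N$, and define $T$ by
\[
 (x,y)=U\omega+b^{-1}\sum_{i=1}^r\zeta_iM^{r-i}B .
\]
Applying $C$ gives $y=\zeta_1$. With $h=CM^rU$, the columns of $MU-b^{-1}Bh$ lie
in $\mathcal N$, so this matrix equals $UA$ for some $A$. Substitution in
\eqref{eq:C2} now gives \eqref{eq:nf}, with
$(\varphi_0,\dots,\varphi_r)=T^{-1}\bigl((G,K)+b^{-1}M^rB\bigr)$.

The constraint $y\equiv0$ forces $\zeta\equiv0$. The zero dynamics are therefore
$\dot\omega=A\omega$, and $A$ is Hurwitz. Finally, the pairs $(\mu,U)$ with
$U^TU=I$ and $CM^jU=0$ for $j<r$ form a compact set, on which all the above
formulas are continuous. Take this pair as the new parameter.
\end{proof}

\subsection{Closed-loop stability analysis}

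Fix a Hurwitz polynomial $s^{r-1}+l_2s^{r-2}+\dots+l_r$. Write $\xi_1=y$, and
consider the controller with state $(\xi_2,\dots,\xi_r)$ given by
\begin{equation}\label{eq:ctrl}
 \eps\dot\xi_i=\xi_{i+1}-l_i\xi_2\quad(2\le i\le r),\qquad
 \xi_{r+1}=-k_re_r+u_d,\qquad u=\frac{\xi_{r+1}}{\eps^r\,\Gamma(y)} .
\end{equation}
Here $k_r$ and $e_r$ come from \eqref{eq:gains} with $\delta=\frac14$, and $u_d$
is as in \eqref{eq:u}, with any $p\ge0$ and $\eta>0$.

\begin{theorem}\label{thm:C2}
Assume Properties~\ref{q:1}--\ref{q:4}. There are functions $\rho_i$ and
constants $\eps_0,c>0$, none depending on $\eps$ or $\mu$, such that for every
$\eps\in(0,\eps_0]$:
\begin{enumerate}
\item[(1)] the trajectories of \eqref{eq:C2}, \eqref{eq:ctrl} are globally
uniformly bounded;
\item[(2)] they satisfy
$\limsup_{t\to\infty}|(x,y,\xi_2,\dots,\xi_r)|\le c\sqrt\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
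Let $\eps\le1$, and let a prime denote $\eps\,d/dt$. Define
\[
 \theta_i=\eps^{i-1}\zeta_i-b\xi_i-l_iy,\qquad 2\le i\le r .
\]
As in \cite{M}, write $\Gamma(y)=\Gamma(0)+\Gamma_1(y)y$ with $\Gamma_1$ smooth.
From \eqref{eq:nf} and \eqref{eq:ctrl},
\begin{align}
 y'&=\theta_2+\psi_1y+b\xi_2,\qquad
 \xi_i'=\xi_{i+1}-l_i\xi_2\quad(2\le i\le r),\label{eq:meas}\\
 \omega'&=\eps(A\omega+\varphi_0y),\qquad
 \theta'=\Lambda\theta+\psi y+\eps^rE\bigl(h\omega+b\Gamma(0)\Delta\bigr).
 \label{eq:unmeas}
\end{align}
Here $E=(0,\dots,0,1)$, and $\Lambda$ is the Hurwitz companion matrix defined by
$(\Lambda\theta)_i=\theta_{i+1}-l_i\theta_2$, with $\theta_{r+1}=0$. The scalar
$\psi_1$ and the vector $\psi=(\psi_2,\dots,\psi_r)$ are given by
\[
 \psi_1=l_2+\eps\varphi_1,\qquad
 \psi_i=l_{i+1}+\eps^i\varphi_i-l_i\psi_1\quad(1<i<r),\qquad
 \psi_r=\eps^r(\varphi_r+b\Gamma_1\Delta)-l_r\psi_1 .
\]
They are bounded by a continuous function of $y$, uniformly in $\mu$,
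$\eps\le1$ and $|\Delta|\le D$.

Let $P_A$ and $P_\Lambda$ solve $P_AA+A^TP_A=-I$ and
$P_\Lambda\Lambda+\Lambda^TP_\Lambda=-I$. Their eigenvalues lie in
$[1/\beta,\beta]$ for some fixed $\beta\ge1$. Put $z=(\omega,\theta)$. In the
time $t/\eps$, system \eqref{eq:meas} has the form \eqref{eq:A} with $w=z$.
Choose the $\rho_i$ independently of $\mu$, $\eps$ and $\Delta$, so that also
$\rho_1\ge|(P_A\varphi_0,P_\Lambda\psi)|$. Let
\[
 V=\eps^{-1}\omega^TP_A\omega+\theta^TP_\Lambda\theta+|e|^2 .
\]
The computation \eqref{eq:z}--\eqref{eq:V} applies, with one extra term coming
from the last summand in \eqref{eq:unmeas}:
\[
 V'\le-\tfrac14|z|^2-|e|^2+c_1\eps^r|z|\,(|z|+D),
\]
where $c_1$ does not depend on $\eps$ or $\mu$. If $c_1\eps^r\le\frac1{16}$, the
right side is at most $-\frac18|(z,e)|^2+4c_1^2D^2\eps^{2r}$. Since
$\beta^{-1}|(z,e)|^2\le V\le\beta\eps^{-1}|(z,e)|^2$, we obtain in the original
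time
\[
 \dot V\le-\frac{V}{8\beta}+4c_1^2D^2\eps^{2r-1}.
\]
For fixed $\eps$, the function $V$ lies between two $\mathcal K_\infty$
functions of the norm of the closed-loop state, uniformly in $\mu$. This proves
(1).

It also follows that $(z,e)$ is ultimately $O(\eps^{r-1/2})$. The same is true
of $\xi$, because the smooth map $e\mapsto\xi$ fixes the origin and does not
depend on $\eps$. Hence $\zeta_i=\eps^{1-i}(\theta_i+b\xi_i+l_iy)$ is ultimately
$O(\eps^{1/2})$ for $2\le i\le r$. As $(x,y)=T(\omega,\zeta)$ with $T$ bounded,
(2) follows.
\end{proof}

\section{Examples}\label{sec:ex}

Consider the system in $\mathcal C_1$
\[
 \dot z=-z+\mu_1\xi_1^2,\qquad
 \dot\xi_1=\mu_2\xi_1z+\xi_2+\bar d_1,\qquad
 \dot\xi_2=\mu_3\xi_2^2+u+\Delta_m+\bar d_2,
\]
with $|\mu_j|\le1$. Here $P=\frac12$ and $b_0=1$. Summing the squares of the
coefficients shows that one may take $\rho_1^2=2+\xi_1^2$ and
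$\rho_2^2=5+\xi_1^2+\xi_2^2$. With $L=8/\delta$, formula \eqref{eq:gains} gives
\[
 e_2=\xi_2+L(2\xi_1+\xi_1^3),\qquad
 k_2=L^3(5+\xi_1^2+\xi_2^2)(2+\xi_1^2)^2\bigl(1+L^2(2+3\xi_1^2)^2\bigr),
\]
and \eqref{eq:u} is completely determined. These gains are large, since the
formula was chosen to shorten the proof and makes no attempt to save control
effort.

Consider next the system in $\mathcal C_1$
\[
 \dot z=-z,\qquad \dot\xi_1=\xi_2+\bar d_1,\qquad \dot\xi_2=u,
 \qquad \bar d_1\equiv1 .
\]
If $\limsup_{t\to\infty}|\xi_2|<1$, then $\xi_1\to\infty$. Thus no controller of
any kind gives $(\xi_1,\xi_2)$ an ultimate bound smaller than $1$. The small
bound in Theorem~\ref{thm:C1}, and in \cite[Theorem~3]{M}, therefore cannot be
transferred from $(z,e)$ to $(z,\xi)$ in general.

\section{Conclusions}

The two disturbance rejection theorems of \cite{M} follow from one inequality,
\eqref{eq:row}, which holds for every error equation once the gains are chosen
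by \eqref{eq:gains}. For class $\mathcal C_1$ it gives ISS and an arbitrarily
small ultimate bound on the zero dynamics and on the errors. For class
$\mathcal C_2$, with a known bound on the disturbance, it gives together with a
time scaling an arbitrarily small ultimate bound on the whole closed-loop state.

\end{document}
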